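# Buffered Probability of Exceedance for Log-Concave Random Vectors: Sharp Dimension-Free Bounds and Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the *buffered probability of exceedance* (bPOE) of a random vector, the smallest Schur-convex upper bound for the probability of hitting a failure set (POE). If the vector has a log-concave density and the safe set is convex, then bPOE is at most $e$ times POE. The constant is sharp and depends neither on the dimension nor on the number of constraints. A sharp reverse bound is also proved. For Gaussian vectors, it shows that the ratio tends to $e$ as POE tends to zero, uniformly over all convex safe sets and all dimensions. For an arbitrary Borel failure set, the same bounds hold with POE replaced by the smallest probability of leaving a convex set that avoids it. The paper then studies the nonconvex problem of minimizing POE over systems of affine constraints, where each constraint is chosen from its own convex set. For log-concave data, a stationary point with value $p$ certifies that the global minimum is at least $p(1-p)$. For Gaussian data, with any correlations among the constraints, every stationary point with $p\le 1/300$ is a global minimizer.

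**Keywords:** buffered probability of exceedance, convex order, log-concave distribution, joint chance constraint, conditional value-at-risk, global optimality

## 1. Introduction

A system operating under uncertainty can usually fail in many ways. Any line of a power grid may be overloaded, and any unit of a financial group may run out of capital. The quantity to control is the probability that at least one of many correlated limits is violated. This probability is hard to optimize, so it is commonly replaced by a convex upper bound. How conservative is that bound when the number of limits is large? Can the remaining loss be recovered by local optimization of the probability itself?

For a scalar loss, paper [16] proved that the *buffered probability of exceedance* (bPOE) is the smallest upper bound for the *probability of exceedance* (POE) that is Schur-convex, i.e., monotone in the convex order $\le_{cx}$. That paper closed by asking for a counterpart for random vectors. For a random vector $X$ in $\mathbb R^n$ and a failure set $A$, its construction gives

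$$\bar p_A(X)=\sup_{Y\le_{cx}X}P(Y\in A).$$

We compare this quantity with $p_A^\circ(X)$, the smallest probability of leaving a convex set disjoint from $A$. If $X$ has a density and the safe set $\mathbb R^n\setminus A$ is convex, then $p^\circ_A(X)$ is simply the POE.

The first result says that dimension adds no conservatism. If $X$ has a log-concave density and $q=\bar p_A(X)\in(0,1)$, then

$$\frac qe\ \le\ p_A^\circ(X)\ \le\ 1-e^{-1}(1-q)^{1-1/q}=\frac q2+O(q^2). \tag{1}$$

Both bounds are attained on the real line. For Gaussian $X$, the upper bound improves to $(1+o(1))q/e$ as $q\to0$. For instance, a Gaussian bPOE of $2.5\%$ places $p_A^\circ(X)$ between $0.919\%$ and $0.970\%$, for every $A$ and every $n$. The lower bound in (1) comes from a tail comparison: for log-concave $X$ and every convex Borel set $K$,

$$Y\le_{cx}X\quad\Longrightarrow\quad P(Y\notin K)\le e\,P(X\notin K). \tag{2}$$

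The case $Y\equiv EX$ is Grünbaum's inequality [9].

The second result concerns minimization of $P(\max_j g_j(X)\ge0)$, where each affine function $g_j$ ranges over its own convex set. This includes finding the most probable convex set that avoids given convex obstacles, a weighted form of the potato-peeling problem [4]. For log-concave $X$, a stationary value $p$ is within $p^2$ of the global minimum. For Gaussian $X$, a stationary value $p\le1/300$ *equals* the global minimum. The threshold does not depend on the dimension, the number of constraints, their correlations, or the feasible sets.

Paper [8] constructed extremal Schur-convex and Schur-concave bounds for multivariate distribution functions and used them in optimization. For a scalar loss with a log-concave tail, the factor $e$ is known, see [18, 15]. Paper [5] introduced the optimally scaled conditional value-at-risk (CVaR) approximation of a joint chance constraint, whose conservatism is determined by (1). Book [2, Section 10.3] derives tail bounds from Gaussian convex domination, but for a dilated set $\lambda K$ with $\lambda>1$. Inequality (2) needs no dilation.

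Paper [13] relates extreme points of the convex order to convex partitions, and paper [11] constructs martingale couplings with log-concave conditional laws. The proof of (2) combines this idea with Grünbaum's inequality. Paper [7] shows that a compact set supports a dominated law if it meets every bounded open convex set of probability at least $1/e$, or $1/2$ in the Gaussian case. This is the endpoint $q\to1$ of our reverse bounds.

A single linear chance constraint with risk below $1/2$ is convex for Gaussian data [12] and, more generally, for symmetric log-concave data [17, 14]. For joint constraints with a random matrix, papers [10, 23] prove convexity, under structural assumptions, above a probability level that depends on the problem. To our knowledge, neither (2) nor the above optimality statements for several constraints have appeared before.

Section 2 gives calculation formulas. Section 3 proves (1), (2), and the Gaussian refinement. Section 4.1 applies them to chance constraints, section 4.2 studies stationary points, and section 4.3 treats the obstacle problem. Appendix A proves two auxiliary planar inequalities.

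## 2. Calculation Formulas for bPOE of a Random Vector

This section defines bPOE for random vectors. Proposition 2.1 expresses it as a finite-dimensional convex program when the failure set is a finite union of convex sets. Corollary 2.2 specializes the formula to affine constraints.

For integrable random vectors, $Y\le_{cx}X$ means that $Ef(Y)\le Ef(X)$ for all convex $f:\mathbb R^n\to\mathbb R$. We write $[s]^+=\max\{s,0\}$.

**Definition 1.** *For an integrable random vector $X$ and a Borel set $A\subseteq\mathbb R^n$, let*

$$\bar p_A(X)=\sup_{Y\le_{cx}X}P(Y\in A),\qquad p_A^\circ(X)=\inf\{P(X\notin K): K\text{ open and convex},\ K\cap A=\emptyset\}.$$

A *system* is a tuple $g=(g_1,\dots,g_m)$ of affine functions on $\mathbb R^n$, called its *rows*. Its failure set is $\{x:\max_jg_j(x)\ge0\}$. The POE and bPOE of this set are denoted by $p(g)$ and $\bar p(g)$.

**Proposition 2.1.** *Let $X$ be integrable, and let $A$ be the union of nonempty closed convex sets $A_1,\dots,A_m$. Let $\mathcal G_j$ be the cone of affine functions that are nonnegative on $A_j$, and let $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_m$. Then*

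$$\bar p_A(X)=\inf_{g\in\mathcal G}E\big[1+\max_jg_j(X)\big]^+, \tag{3}$$

$$p_A^\circ(X)=\inf_{g\in\mathcal G}p(g). \tag{4}$$

*Proof.* The function $[1+\max_jg_j]^+$ is convex and majorizes the indicator of $A$. This gives "$\le$" in (3).

Let $\mathcal W$ be the weak* compact convex set of $X$-measurable vectors $W\ge0$ with $\sum_jW_j\le1$. Then

$$E\big[1+\max_jg_j(X)\big]^+=\max_{W\in\mathcal W}\sum_jE\big[W_j(1+g_j(X))\big].$$

By the minimax theorem [21], the right side of (3) equals $\inf_{g\in\mathcal G}\sum_jE[W_j(1+g_j(X))]$ for some $W\in\mathcal W$. This value is finite and each $\mathcal G_j$ is a cone. Hence $E[W_jg_j(X)]\ge0$ for all $g_j\in\mathcal G_j$, and the value equals $\sum_jEW_j$. By separation, $E[W_jX]/EW_j\in A_j$ whenever $EW_j>0$.

Take a random index $\tau\in\{0,\dots,m\}$ with $P(\tau=j\mid X)=W_j$ for $j\ge1$. Then $Y=E[X\mid\tau]$ satisfies $Y\le_{cx}X$ and $P(Y\in A)\ge\sum_jEW_j$. This proves (3).

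For (4), the open convex set $\{\max_jg_j<0\}$ avoids $A$ for every $g\in\mathcal G$. By separation, every open convex set that avoids $A$ lies in a set of this form. □

**Corollary 2.2.** *For integrable $X$ and every system $g$,*

$$\bar p(g)=\inf_{a\in\mathbb R^m_+}E\big[1+\max_ja_jg_j(X)\big]^+. \tag{5}$$

*Proof.* If $g_j$ is nonconstant, the affine functions that are nonnegative on $\{g_j\ge0\}$ are $a_jg_j+c_j$ with $a_j,c_j\ge0$, and $c_j=0$ is optimal in (3). A nonnegative constant row makes both sides of (5) equal to 1. A negative constant row can be deleted from both sides. □

For $m=1$, formula (5) is the formula for upper bPOE in [16]. For $m>1$, it is the scaled CVaR bound of [5]. A separate multiplier for each row is essential.

**Example 1.** Let $X$ be standard normal in $\mathbb R^2$, and let $g_1=x_1-\beta$, $g_2=\delta(x_2-\beta)$ with $\delta>0$. POE does not depend on $\delta$ and tends to zero as $\beta\to\infty$. However, $E\max_jg_j(X)>0$ for fixed $\beta$ and small $\delta$. The scalar bPOE of $\max_jg_j(X)$ at threshold zero then equals 1.

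## 3. Tightness of the POE ≤ bPOE Inequality

Section 3.1 proves that bPOE exceeds $p^\circ_A$ by at most the factor $e$. Section 3.2 proves the reverse bounds.

From now on, $X$ has a log-concave density $\rho$, and $D$ is the interior of its support. The density is positive and continuous on $D$ and decays exponentially. Gaussian vectors are taken to be nondegenerate; the variables $g_j(X)$ may still have any correlations. The standard normal distribution function and density are $\Phi$ and $\varphi$. Three classical facts are used.

- **(P)** Marginals of log-concave functions are log-concave, and $\log P(X\in K)$ is concave under Minkowski convex combinations of convex sets $K$ (Prékopa [19]).
- **(G)** If a real random variable $Z$ has a log-concave density, then $P(Z\ge EZ)\ge1/e$ (Grünbaum [9], see [3, Chapter 2]).
- **(E)** If $X$ is Gaussian, then $\Phi^{-1}(P(X\in K))$ is concave under Minkowski convex combinations of convex sets $K$ (Ehrhard [6]).

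### 3.1. Upper Bound for bPOE

Optimal multipliers in (5) divide the buffered tail into convex cells, one for each row. The mean of each cell lies on the boundary of its own constraint, so (G) applies cell by cell. A logarithmic barrier removes the degenerate cases.

**Theorem 3.1.** *If $X$ has a log-concave density, then $\bar p_A(X)\le e\,p_A^\circ(X)$ for every Borel set $A$. In particular, (2) holds.*

*Proof.* We first show that $\bar p(g)\le e\,p(g)$ for a system with nonconstant rows. A row that is a positive multiple of another row can be deleted. So can a row with $g_j(X)<0$ almost surely, because $E[1+a_jg_j(X)]^+\to0$ as $a_j\to\infty$. If no rows remain, both sides vanish. Otherwise, $c=\min_jE[g_j(X)]^+>0$.

Fix $\delta>0$ and minimize

$$E\big[1+\max_ja_jg_j(X)\big]^+-\delta\sum_j\log a_j$$

over $a>0$. The first term is at least $c\max_ja_j$, so a minimizer $a$ exists. Consider the convex cells

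$$C_j=\{x:\ a_jg_j(x)\ge-1,\ \ a_jg_j(x)\ge a_ig_i(x)\text{ for all }i\}.$$

The affine functions $-1,a_1g_1,\dots,a_mg_m$ are distinct, so ties among them have probability zero. Thus the cells overlap in null sets, and we may differentiate under the expectation. The optimality condition is

$$E\big[a_jg_j(X)\,1_{C_j}(X)\big]=\delta,\qquad j=1,\dots,m.$$

By (P), the law of $g_j(X)$ given $X\in C_j$ is log-concave. Its mean is positive, so (G) gives $P(X\in C_j)\le e\,P(X\in C_j,\ g_j(X)\ge0)$. Therefore,

$$\bar p(g)\le E\big[1+\max_ja_jg_j(X)\big]^+=\sum_jP(X\in C_j)+m\delta\le e\,p(g)+m\delta.$$

Let $\delta\to0$.

Now let $K$ be a nonempty open convex set disjoint from $A$. It is an increasing union of open polytopes $K_i$. For $Y\le_{cx}X$,

$$P(Y\in A)\le P(Y\notin K_i)\le e\,P(X\notin K_i)\longrightarrow e\,P(X\notin K).$$

The case $K=\emptyset$ is trivial. Finally, (2) follows because the boundary of a convex set is a null set. □

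The constant is attained. If $X$ is standard exponential and $A=[x,\infty)$ with $x\ge1$, then POE equals $e^{-x}$ and bPOE equals $e^{1-x}$.

### 3.2. Reverse Bounds and the Gaussian Case

For $0<q<1$, define

$$\psi(q)=1-e^{-1}(1-q)^{1-1/q},\qquad \psi_N(q)=\Phi\Big(-\frac{\varphi(\Phi^{-1}(q))}{q}\Big).$$

Both functions have the form $1-G(z_q)$, where $G$ is the distribution function of a random variable $Z$, and

$$z_q=E[Z\mid Z\ge G^{-1}(1-q)]$$

is its superquantile. For $\psi$, the variable $-Z$ is standard exponential, so $G(z)=e^z$ for $z\le0$. For $\psi_N$, the variable $Z$ is standard normal. In particular, both functions are continuous and increasing.

**Theorem 3.2.** *Let $X$ have a log-concave density, let $A$ be Borel, and let $q=\bar p_A(X)$. There is an open convex set $K$, disjoint from $A$, with $P(X\notin K)\le q$. If $0<q<1$, then $P(X\notin K)\le\psi(q)$. If, in addition, $X$ is Gaussian, then $P(X\notin K)\le\psi_N(q)$.*

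*Proof.* If $A\cap D=\emptyset$, take $K=D$. Otherwise, let $y_1,y_2,\dots$ be a dense sequence in $A\cap D$. Proposition 2.1, applied to $\{y_1,\dots,y_k\}$, gives convex functions $f_k\ge0$ with $f_k(y_i)\ge1$ for $i\le k$ and $Ef_k(X)\le q+1/k$.

The value of a convex function at the center of a ball is at most its average over the ball. Since $\rho$ is bounded away from zero on compact subsets of $D$, the functions $f_k$ are locally uniformly bounded on $D$. A subsequence converges to a finite convex function $f\ge0$ on $D$, see [20, Theorem 10.9]. Continuity gives $f\ge1$ on $A\cap D$, and Fatou's lemma gives $Ef(X)\le q$. Put $K=\{x\in D:f(x)<1\}$. Markov's inequality yields $P(X\notin K)\le q$.

Let $0<q<1$, and take $Z$ and $G$ as above. On the interval where $0<G<1$, define

$$\chi(z)=\min\{s:P(f(X)\le s)\ge G(z)\}.$$

By convexity of $f$ and by (P), or (E) in the Gaussian case, the set of pairs $(z,s)$ with $P(f(X)\le s)\ge G(z)$ is convex. Hence $\chi$ is convex. It is nonnegative, and $\chi(Z)$ has the law of $f(X)$. For $r\in(q,1)$, Jensen's inequality on the upper $r$-tail of $Z$ gives

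$$q\ge E\chi(Z)\ge r\,\chi(z_r).$$

Thus $\chi(z_r)<1$, and so $P(X\in K)\ge G(z_r)$. Let $r\downarrow q$. □

The bounds $\psi$ and $\psi_N$ are attained for $X=Z$ and $A=[z_q,\infty)$. For Gaussian vectors, theorems 3.1 and 3.2 match asymptotically.

**Corollary 3.3.** *Let $X$ be Gaussian, let $A$ be Borel, and suppose that $q=\bar p_A(X)\in(0,1/2)$. With $c=\Phi^{-1}(1-q)$,*

$$\frac qe\le p_A^\circ(X)\le\frac qe\,\exp(2/c^2).$$

*Proof.* The normal hazard rate $\lambda=\varphi/(1-\Phi)$ is increasing, and $\lambda(c)=z_q>c$. Therefore,

$$\log\frac q{\psi_N(q)}=\int_c^{z_q}\lambda(z)\,dz\ge z_q(z_q-c)=1-\operatorname{Var}(Z\mid Z\ge c).$$

Given $Z\ge c$, the excess $Z-c$ has hazard rate at least $c$. Its second moment, and hence its variance, is at most $2/c^2$. □

The two theorems also show that a chance-feasible set contains a large convex subset whenever the violation probability is small on average. No assumption on the law of the constraint data is needed.

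**Corollary 3.4.** *Let $\xi$ be any random element, let $\ell(x,\xi)$ be jointly measurable and convex in $x$, and let $V(x)=P(\ell(x,\xi)>0)$. If $X$ has a log-concave density and $\varepsilon>0$, then $\{x:V(x)\le\varepsilon\}$ contains an open convex set $K$ with $P(X\notin K)\le e\,EV(X)/\varepsilon$.*

*Proof.* For $Y\le_{cx}X$, inequality (2) and Fubini's theorem give $EV(Y)\le e\,EV(X)$. By Markov's inequality, the set $A=\{V>\varepsilon\}$ has $\bar p_A(X)\le e\,EV(X)/\varepsilon$. Apply theorem 3.2. □

## 4. Optimization Problems with POE and bPOE

Section 4.1 compares chance constraints with their buffered counterparts. Section 4.2 proves the global optimality result, theorem 4.4. Section 4.3 combines the two kinds of results.

### 4.1. Two Families of Constraints

Let a system $g(w)$ depend on a decision $w$ in an arbitrary way. This covers linear constraints whose matrix and right-hand side are both random, since these are affine in the data for each $w$. Theorems 3.1 and 3.2 give the following inclusions.

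**Corollary 4.1.** *If $X$ has a log-concave density and $0<q<1$, then*

$$\{w:p(g(w))\le q/e\}\subseteq\{w:\bar p(g(w))\le q\}\subseteq\{w:p(g(w))\le\psi(q)\}.$$

*For Gaussian $X$, the function $\psi$ may be replaced by $\psi_N$.*

Thus, for Gaussian data, the buffered constraint at level $e\varepsilon$ admits every decision with POE at most $\varepsilon$. Every decision it admits has POE at most $(1+O(1/\log(1/\varepsilon)))\varepsilon$ as $\varepsilon\to0$. This is a statement about conservatism: joint optimization over $w$ and the multipliers in (5) need not be convex.

### 4.2. Stationary Points of POE

Let $\mathcal G_1,\dots,\mathcal G_m$ be arbitrary nonempty convex sets of affine functions, and consider

$$p^*=\inf\{p(g):g\in\mathcal G\},\qquad \mathcal G=\mathcal G_1\times\dots\times\mathcal G_m. \tag{6}$$

**Definition 2.** *A system $g\in\mathcal G$ is stationary if, for all $g'\in\mathcal G$,*

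$$\liminf_{\varepsilon\downarrow0}\frac{p(g+\varepsilon(g'-g))-p(g)}{\varepsilon}\ge0.$$

Every local minimizer is stationary. We need the usual surface formula for derivatives of probability functions [22], in a form that allows repeated rows.

Let $t=(t_1,\dots,t_k)$ be a system of nonconstant rows whose zero hyperplanes are distinct and meet $D$. Its *facets* are $F_r=\{x:t_r(x)=0,\ t_i(x)\le0\text{ for all }i\}$. The *facet measure* $\sigma_r$ has density $\rho/|\nabla t_r|$ with respect to surface measure on $F_r$.

**Proposition 4.2.** *Let $t$ be as above, and let $J_1,\dots,J_k$ be disjoint nonempty finite index sets. For affine functions $v_j$, let $t+v$ be the system with rows $t_r+v_j$, $j\in J_r$. As the coefficient vector of $v$ tends to zero,*

$$p(t+v)=p(t)+\sum_{r=1}^k\int\max_{j\in J_r}v_j\,d\sigma_r+o(\|v\|).$$

*Proof.* By compactness, it suffices to consider $v=\varepsilon v^\varepsilon$ with $\varepsilon\downarrow0$ and $v^\varepsilon\to v^0$. Perturb the groups one at a time. At step $r$, write $x=y+s\nabla t_r/|\nabla t_r|^2$ with $t_r(y)=0$, so that $s=t_r(x)$. The safety condition $s<0$ becomes $s<s_\varepsilon(y)$, where

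$$s_\varepsilon(y)/\varepsilon\to-\max_{j\in J_r}v^0_j(y),\qquad |s_\varepsilon(y)|\le C\varepsilon(1+|y|).$$

The increment of POE is $|\nabla t_r|^{-1}\int\!\int_{s_\varepsilon(y)}^0\rho\,I_\varepsilon\,ds\,dy$, where $I_\varepsilon$ indicates that all rows of the other groups are negative. Almost every $y$ lies neither on $\partial D$ nor on another zero hyperplane. For such $y$, the inner integral divided by $\varepsilon$ tends to $\rho(y)1_{F_r}(y)\max_{j\in J_r}v^0_j(y)$. Exponential decay of $\rho$ justifies dominated convergence. □

Call $t$ *regular* if, in addition, its gradients are linearly independent and all its facet measures are nonzero. The next proposition is the main step. It reduces the joint problem to single-row problems on convex cells. The cells are chosen to equalize the conditional failure probability in the general case, and the rate of decay of the density in the Gaussian case.

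**Proposition 4.3.** *Let $X$ have a log-concave density, let $t=(t_1,\dots,t_k)$ be regular, and put $p=p(t)$. Let $y_j$ be the barycenter of $\sigma_j$. Suppose that a system $v=(v_1,\dots,v_k)$ satisfies $v_j(y_j)\ge0$, with $\nabla v_j$ and $\nabla t_j$ linearly independent, for every $j$. Then:*

1. *$p(v)\ge p(1-p)$;*
2. *if $X$ is Gaussian and $p\le\Phi(-2.7)$, then $p(v)\ge p$.*

*Proof.* For a vector $b>0$, consider the convex cells

$$C_j=\{x:t_j(x)/b_j\ge t_i(x)/b_i\text{ for all }i\}.$$

They cover $\mathbb R^n$ and overlap in null sets. On $C_j$, the system $t$ fails exactly when $t_j\ge0$, and $C_j\cap\{t_j=0\}=F_j$. Since $\sigma_j\ne0$, some point of $D$ has $t_j=0$ and all other rows negative. This point is interior to $C_j$. In particular, $0<p<1$.

Given $X\in C_j$, the pair $(T,Z)=(t_j(X)/b_j,\ v_j(X))$ has a log-concave density on $\mathbb R^2$, by (P). It satisfies $0<P(T\ge0)<1$ and $E[Z\mid T=0]=v_j(y_j)\ge0$. These are the hypotheses of appendix A. Moreover,

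$$p(v)\ge\sum_jP(X\in C_j)\,P(v_j(X)\ge0\mid X\in C_j). \tag{7}$$

It remains to choose $b$.

*Part 1.* For $u\in\mathbb R^k$, let $M_u=\max_je^{u_j}t_j(X)$ and

$$\Psi(u)=E\big[\log M_u\mid M_u>0\big]-E\big[\log|M_u|\ \big|\ M_u<0\big].$$

The two conditioning events do not depend on $u$. Each $\log|t_j(X)|$ is integrable, because $t_j(X)$ has a bounded density and a finite mean. Thus $\Psi$ is finite and Lipschitz. It is unchanged when a constant is added to all coordinates of $u$.

Suppose that $\min_ju_j=0$. On $\{M_u<0\}$ we have $|M_u|\le\max_j|t_j(X)|$. On $\{M_u>0\}$ we have, for every $i$,

$$\log M_u\ge u_i1_{\{t_i(X)>0\}}-\sum_j\big|\log|t_j(X)|\big|.$$

Hence $\Psi(u)\ge u_iP(t_i(X)>0)-C$ for every $i$, and $\Psi$ has a minimizer $u$.

Take $b_j=e^{-u_j}$. Ties have probability zero, so differentiation gives

$$P(X\in C_j\mid M_u>0)=P(X\in C_j\mid M_u<0).$$

Every cell is therefore independent of the failure event, i.e., $P(t_j(X)\ge0\mid X\in C_j)=p$. Proposition A.1 and (7) give $p(v)\ge p(1-p)$.

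*Part 2.* Let $H$ be the distribution function of the nondegenerate Gaussian vector $(t_1(X),\dots,t_k(X))$. It is smooth and log-concave, with positive partial derivatives. Write $H(0)=\Phi(\beta)$, where $\beta\ge2.7$.

Let $b$ maximize $\nabla H(0)^Tb$ over the compact convex set $\{b\ge0:H(-b)\ge1/2\}$. Then $H(-b)=1/2$. Slater's condition holds, so there is $\lambda\ge0$ with

$$\partial_jH(0)\le\lambda\,\partial_jH(-b),\quad\text{with equality if }b_j>0. \tag{8}$$

By (E), the function $\theta(s)=\Phi^{-1}(H(sb))$ is concave. It has $\theta(-1)=0$ and $\theta(0)=\beta$. Multiplying (8) by $b_j$ and summing gives

$$\lambda=\frac{\nabla H(0)^Tb}{\nabla H(-b)^Tb}=\frac{\varphi(\beta)\,\theta'(0)}{\varphi(0)\,\theta'(-1)}\le e^{-\beta^2/2}<e^{-3.6}.$$

The function $\partial_jH$ is nondecreasing in all arguments other than the $j$th. So $b_j=0$ would imply $\partial_jH(-b)\le\partial_jH(0)$, contradicting (8). Hence $b>0$, and equality holds in (8) for all $j$.

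Given $X\in C_j$, the density $h(s)$ of $T$ is proportional to $\partial_jH(sb)$. Therefore $h(-1)=h(0)/\lambda>e^{3.6}h(0)$. Proposition A.2 gives

$$P(v_j(X)\ge0\mid X\in C_j)\ge P(t_j(X)\ge0\mid X\in C_j).$$

Substitution into (7) yields $p(v)\ge p$. □

A stationary system need not be regular. In the obstacle problem, for instance, one facet often touches several obstacles. A perturbation argument handles this.

**Theorem 4.4.** *Let $X$ have a log-concave density, let $g$ be a stationary point of (6), and put $p=p(g)$. Then*

$$p(1-p)\le p^*\le p.$$

*If $X$ is Gaussian and $p\le1/300$, then $g$ is a global minimizer.*

*Proof.* We may assume that $0<p<1$. Fix $g'\in\mathcal G$. We bound $p(g')$ from below in three steps.

*1. The stationarity condition.* Choose a minimal subsystem $t=(t_1,\dots,t_k)$ of $g$ with $p(t)=p$. By minimality and $p<1$, each $t_r$ takes both signs on the open convex set $D\cap\{t_i<0,\ i\ne r\}$. Thus the zero hyperplanes are distinct and meet $D$, and $\sigma_r\ne0$. The safe sets of $t$ and $g$ coincide within $D$, since they are open, convex, and differ there by a null set.

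Let $J_r$ consist of the indices $j$ for which $g_j$ is a positive multiple of $t_r$, and let $J=\bigcup_rJ_r$. After rescaling the sets $\mathcal G_j$, we may assume that $g_j=t_r$ for $j\in J_r$. We claim that

$$\int\max_{j\in J_r}a_jg_j'\,d\sigma_r\ge0\qquad\text{for all }a\in\mathbb R_+^{J_r}. \tag{9}$$

By homogeneity, assume that $a_j\le1$. Move the rows $j\in J_r$ in the directions $a_j(g'_j-g_j)$ and keep the other rows fixed. This direction is feasible because $\mathcal G$ is a product.

Apply proposition 4.2 to $g$, after deleting almost surely negative rows and grouping positively proportional ones. The remaining hyperplanes meet $D$ and are distinct, because $p<1$. The facet measure of $t_r$ is still $\sigma_r$, because the safe sets coincide within $D$. Since $g_j=0$ on $F_r$, the directional derivative equals the integral in (9). Stationarity proves the claim.

*2. A strict form of the condition.* Replace $X$ by $(X,\zeta)$, where $\zeta$ is an independent standard normal vector in $\mathbb R^J$. The new vector is log-concave, and it is Gaussian if $X$ is. Each $\sigma_r$ is replaced by its product with the law of $\zeta$. Fix $\eta>0$ and put

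$$v_j=g'_j+\eta(1+\zeta_j),\qquad j\in J.$$

Then $\int\max_{j\in J_r}a_jv_j\,d\sigma_r>0$ for every nonzero $a\in\mathbb R_+^{J_r}$. If all $a_j>0$, this follows from (9) and Jensen's inequality in $\zeta$. Otherwise, the integrand is nonnegative, and it is positive on a set of positive measure.

For $a\in\mathbb R_+^J$, let $t^a$ be the system with rows $t_r+a_jv_j$, $j\in J_r$, and let $\Pi(a)=p(t^a)$. All these rows are nonconstant, so $\Pi$ is continuous. By proposition 4.2 and compactness, $\Pi(a)>\Pi(0)=p$ for all sufficiently small nonzero $a\ge0$.

*3. Reduction to a regular system.* Fix a small $\tau\in(0,1)$. Minimize $\Pi(a)-\delta\sum_j\log a_j$ over $\{a>0:\sum_ja_j\le\tau\}$. On the face $\sum_ja_j=\tau$, the function $\Pi$ exceeds $p$ by a positive constant. Hence, for small $\delta>0$, a minimizer $a$ lies in the interior.

Row $j$ of $t^a$ is the only row involving $\zeta_j$. So the gradients are linearly independent, and the zero hyperplanes meet $D\times\mathbb R^J$. Let $\sigma_j^a$ be the facet measures of $t^a$. By proposition 4.2,

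$$\int v_j\,d\sigma_j^a=\partial_j\Pi(a)=\delta/a_j>0.$$

Thus $t^a$ is regular, and $v_j$ is positive at the barycenter of its $j$th facet. The gradients of $v_j$ and $t_r+a_jv_j$ are linearly independent, because $\nabla t_r\neq0$ has no $\zeta$ component.

Proposition 4.3 gives $p(v)\ge\Pi(a)(1-\Pi(a))$. Letting $\tau\to0$, we obtain $p(v)\ge p(1-p)$. In the Gaussian case with $p\le1/300<\Phi(-2.7)=0.00346\ldots$, the same argument gives $p(v)\ge p$. Finally, $\limsup_{\eta\downarrow0}p(v)\le p(g')$ by Fatou's lemma. □

The following examples show that the bound $p(1-p)$ is sharp, that the Gaussian statement needs some threshold, and that the product structure cannot be dropped.

**Example 2.** Let $X$ be uniform on the triangle with vertices $(0,0),(1,0),(0,1)$. Consider (4) with the single obstacle $y=(p/2,(1-p)/2)$, where $0<p<1$. The chord from the origin to $(p,1-p)$ cuts off probability $p$. Its midpoint is $y$, so it is stationary by proposition 4.2. The chord from $(p,0)$ to $(0,1-p)$ also passes through $y$, and it cuts off probability $p(1-p)$.

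**Example 3.** Let $X$ be standard normal in $\mathbb R^2$, with obstacles $(\pm1,0)$ and $(0,\pm1)$. The square $(-1,1)^2$ is stationary, since the obstacles are its facet barycenters. Its probability is about $0.466$. The strip $|x_1+x_2|<1$ also avoids the obstacles and has probability about $0.520$.

**Example 4.** For the same $X$, let two rows share a decision $w\in[0,1]$:

$$g_1=(1-w)(x_1-\beta)+\delta w(x_1-\beta-1),\qquad g_2=\delta(1-w)(x_2-\beta-2)+w(x_2-\beta-1).$$

At $w=0$, the thresholds for $x_1$ and $x_2$ are $\beta$ and $\beta+2$, with derivatives $\delta$ and $-1/\delta$. Hence $w=0$ is a strict local minimizer of POE for fixed $\beta$ and small $\delta>0$. At $w=1$, both thresholds equal $\beta+1$. The ratio of POE at $w=1$ to POE at $w=0$ tends to zero as $\beta\to\infty$.

### 4.3. Finding the Most Probable Convex Safe Set

Problem (4) asks for the most probable convex set that avoids given convex obstacles. It is an instance of (6), and the convex program (3) has the same feasible set.

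**Corollary 4.5.** *Let $X$ have a log-concave density, let $A$ be as in proposition 2.1, and suppose that $p^*=p_A^\circ(X)\in(0,1/e)$. Along every minimizing sequence of the convex program (3),*

$$\limsup p(g)\le\psi(ep^*)=\big(e/2+O(p^*)\big)p^*.$$

*For Gaussian $X$, the bound improves to $\psi_N(ep^*)$, which is $(1+o(1))p^*$ as $p^*\to0$. If $X$ is Gaussian and $p^*\le10^{-3}$, then the sequence eventually lies in the region $p(g)\le1/300$, where all stationary points of (4) are global minimizers.*

*Proof.* Along the sequence, $\bar p(g)\le E[1+\max_jg_j(X)]^+\to\bar p_A(X)\le ep^*$. Apply corollaries 4.1 and 3.3. The last statement follows from $p(g)\le\bar p(g)$, the inequality $e\cdot10^{-3}<1/300$, and theorem 4.4. □

## 5. Conclusions

For log-concave vectors and convex safe sets, bPOE and POE obey the same sharp two-sided bounds in every dimension as on the real line. For Gaussian vectors, bPOE divided by $e$ is asymptotically equal to POE, uniformly over convex safe sets. When each affine constraint is chosen from its own convex set, a stationary value $p$ of POE is within $p^2$ of the optimum for log-concave data. For Gaussian data, it is exactly optimal if $p\le1/300$.

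The threshold $1/300$ was not optimized, and its best value remains open. No running-time bounds are claimed here. Another question is which couplings between constraints preserve the conclusion of theorem 4.4.

## Appendix A. Two Planar Inequalities

This appendix proves the single-row estimates used in proposition 4.3. They rest on convex-geometric tools of the kind used for symmetric bodies in [17].

Let $(T,Z)$ have a log-concave density $\rho$ on $\mathbb R^2$. Assume that

$$p=P(T\ge0)\in(0,1),\qquad\int z\rho(0,z)\,dz\ge0,$$

and write $h(t)=\int\rho(t,z)\,dz$. We bound $P(Z\ge0)$ from below. Subtracting a nonnegative constant from $Z$ can only decrease this probability, so we may assume that $\int z\rho(0,z)\,dz=0$. The origin is then interior to the support.

Ball's theorem ([1], see [3, Section 2.5]; no symmetry is needed) states that

$$N(x)=\Big(2\int_0^\infty r\rho(rx)\,dr\Big)^{-1/2}$$

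is convex and positively homogeneous. Let $B=\{N\le1\}$. By polar coordinates, the probability of any cone with vertex at the origin equals the area of its intersection with $B$. The zero-mean condition says that the origin bisects the chord of $B$ on the line $t=0$.

**Proposition A.1.** *Under these assumptions, $P(Z\ge0)\ge p(1-p)$.*

*Proof.* Among half-planes whose boundary passes through the origin, choose one of least probability $c$. It suffices to show that $c\ge p(1-p)$, or, equivalently,

$$(p-c)(1-p-c)\le c^2. \tag{10}$$

Both factors on the left are nonnegative. If the boundary is the line $t=0$, one of them vanishes. Otherwise, differentiation with respect to the angle shows that the origin bisects the minimizing chord of $B$.

Apply a linear map that takes the two bisected chords to the diagonals of the square $[-\frac12,\frac12]^2$. This multiplies all areas by a common factor, which does not affect (10). The diagonals cut $B$ into four sectors with areas $\frac14+s_N$, $\frac14+s_E$, $\frac14+s_S$, $\frac14+s_W$, where the terms $s$ are the areas outside the square.

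Label the sectors so that the minimizing half-plane consists of the south and west ones. Then (10) becomes

$$(s_E-s_W)(s_N-s_S)\le\big(\tfrac12+s_S+s_W\big)^2.$$

It is enough to prove that $s_Ns_E\le\frac14$.

The vertices of the square lie on $\partial B$. By convexity, the part of $B$ above the square lies in the vertical strip over it, and the part to its right lies in the horizontal strip. Let a supporting line at the northeast vertex have slope $-\kappa$. If $0<\kappa<\infty$, then $s_N\le\kappa/2$ and $s_E\le1/(2\kappa)$. If the line is horizontal or vertical, then $s_Ns_E=0$. □

**Proposition A.2.** *If, in addition, $h(-1)\ge e^{3.6}h(0)$, then $P(Z\ge0)\ge p$.*

*Proof.* We show that every half-plane whose boundary passes through the origin has probability at least $p$. This statement and the hypotheses are invariant under shears $(t,z)\mapsto(t,z+st)$. We may therefore assume that the line $z=0$ divides the sections $t=0$ and $t=-1$ in the same proportion.

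Put $L=\log(h(-1)/h(0))\ge3.6$. Log-concavity gives $h(t)\le h(0)e^{-Lt}$ for $t\ge0$, so $p\le h(0)/L\le h(0)/e$. Define

$$I_\pm(u)=\int_0^\infty z\,\rho(-uz,\pm z)\,dz,\qquad M=I_+(0)=I_-(0).$$

For $\kappa>0$, the wedge $W_\pm(\kappa)=\{t\le0,\ t\pm\kappa z\ge0\}$ has probability $\int_0^\kappa I_\pm(u)\,du$. We claim that there are $\kappa_\pm>0$ with

$$\int_0^{\kappa_\pm}I_\pm(u)\,du>\kappa_\pm M\ge p. \tag{11}$$

By symmetry, consider the plus sign. The function $S(t,z)=\int_z^\infty\rho(t,y)\,dy$ is log-concave by (P). Put $S_0=S(0,0)$ and $\mu=M/S_0$. Applying (G) to the section $t=0$ and to its positive half gives

$$S_0\ge h(0)/e\ge p,\qquad S(0,\mu)\ge S_0/e.$$

The choice of shear gives $S(-1,0)=e^LS_0$. For $0\le\lambda\le\frac12$,

$$(-\lambda,\lambda\mu)=\lambda(-1,0)+\lambda(0,\mu)+(1-2\lambda)(0,0),$$

so $S(-\lambda,\lambda\mu)\ge S_0e^{(L-1)\lambda}$. With $\kappa_+=1/\mu$, the probability of $W_+(\kappa_+)$ is

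$$\int_0^\infty S(-\lambda,\lambda\mu)\,d\lambda\ge S_0\int_0^{1/2}e^{2.6\lambda}\,d\lambda=S_0\,\frac{e^{1.3}-1}{2.6}>S_0=\kappa_+M.$$

This proves (11).

By Ball's theorem, $I_\pm^{-1/2}$ is convex. By (11), $I_\pm(u)>M$ for some $u>0$. Hence $I_\pm\le M$ on $(-\infty,0]$. On $[0,\infty)$, the function $I_\pm-M$ changes sign at most once, from plus to minus. Together with (11), this gives

$$\int_0^\kappa I_\pm(u)\,du\ge\kappa M\ge\int_{-\kappa}^0I_\mp(u)\,du,\qquad0\le\kappa\le\kappa_\pm. \tag{12}$$

Now take a half-plane whose boundary passes through the origin. If it contains $W_+(\kappa_+)$ or $W_-(\kappa_-)$, its probability exceeds $p$ by (11). Otherwise, it has the form $\{t\pm\kappa z\ge0\}$ with $0\le\kappa<\kappa_\pm$. Its probability is then

$$p+\int_0^\kappa I_\pm(u)\,du-\int_{-\kappa}^0I_\mp(u)\,du,$$

which is at least $p$ by (12). □
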